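# A Reynolds number for learning in randomly perturbed zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ players who each have two actions and interact in pairs. Starting from an arbitrary zero-sum network game of bounded norm, we add Gaussian noise of strength $0<\tau\le1$ to the couplings and of fixed strength $\Delta>0$ to the biases. We ask whether payoff-based learning can stabilise any logit equilibrium with memory-loss parameter $0<\lambda\le1/2$. The learning rules may differ between players, have any number of internal variables, and be designed with full knowledge of the game. They must be smooth, have gains and time scales bounded independently of $N$, and never respond with the wrong sign to an exponentially growing payoff. As $N\to\infty$ the answer is governed by $\tau^2/\lambda$, whatever the zero-sum game. If this ratio exceeds a constant times $\log^{3/2}(1/\lambda)$, then with high probability every equilibrium has order $N$ unstable directions under all such rules. If it is below a constant, exactly one equilibrium can be made locally stable. For the Sherrington–Kirkpatrick game with random fields and payoff correlation $-1<\Gamma\le0$, the transition lies exactly on the mean-field stability line of Chan and Galla.

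## I. Introduction

An equilibrium is a useful prediction only if adaptive players can settle there. Galla and Farmer [1] found that experience-weighted attraction learning often fails to do so in large random games, and conjectured that some games defeat every learning algorithm. Similar failures occur with more players [2], on networks [3], and in the Sherrington–Kirkpatrick (SK) game of Garnier-Brun, Benzaquen and Bouchaud [4]. Chan and Galla [5] added random biases to the SK game and derived a stability line by the method of Opper and Diederich [6]. They close by returning to a question from [1,2]: does learning have a Reynolds number, which predicts non-convergence across different games?

These mean-field calculations treat one payoff ensemble, one fixed point and one learning rule. Each restriction matters. In zero-sum network games Q-learning converges for any positive memory loss [7], and in nearby games it approaches a neighbourhood of equilibrium [8]. Large random systems can have exponentially many fixed points [9,10], so the instability of one says little about the others. Finally, the impossibility theorem of Hart and Mas-Colell [11] can be evaded by giving players internal variables [12]. Toonsi and Shamma [13] showed that every isolated fully mixed Nash equilibrium of a game with pairwise interactions is stabilised by some payoff-based rules designed for that game. Other obstructions concern specially constructed games [14,15] or particular families of rules [16].

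In this paper we address all three restrictions, for two-action games with many players. We perturb an arbitrary zero-sum network game of bounded norm by Gaussian couplings of strength $\tau$ and Gaussian biases of fixed strength. We consider all its logit equilibria, and all rules satisfying the boundedness and sign conditions of Sec. II B, including rules chosen after the game is drawn. Up to a logarithm, $\tau^2/\lambda$ decides whether any equilibrium can be made locally stable (Theorem 1). For the SK game with random fields and $-1<\Gamma\le0$ we locate the transition exactly (Theorem 2).

There are two main ideas. Stability under any of these rules bounds a determinant that does not depend on the rule. And every zero-sum game in a random field has a mean-square susceptibility of order $1/\lambda$, up to a logarithm, which makes that determinant too large at small $\lambda$. The Frobenius-norm criterion that links the two is familiar for a fixed matrix with independent noise [17]. Counting fixed points in order to exclude stable ones is the strategy of [9].

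Section II defines the model and Sec. III gives general stability criteria. Section IV contains the two theorems, and Sec. V our conclusions. The longer proofs are in the appendices.

## II. Model formulation

### A. Mixed strategies and payoff structure

Player $i$ chooses the actions $\pm1$ with probabilities $(1\pm m_i)/2$. The payoff advantages of action $+1$ form the vector $\pi=Am+h$. An *equilibrium* is a solution of
$$m=\phi(Am+h),\qquad \phi(y)=\tanh(y/2\lambda),\tag{1}$$
with $\lambda>0$ and $\phi$ applied coordinatewise. These are the logit equilibria, and the fixed points of the dynamics in [5].

We take
$$A=S+\tau G,\qquad h=b+\Delta g,\tag{2}$$
with $0<\tau\le1$ and $\Delta>0$. The matrix $G$ has zero diagonal and otherwise independent $\mathcal N(0,1/N)$ entries, and $g$ is an independent standard Gaussian vector. The pair $(S,b)$ describes a network of zero-sum games and is arbitrary subject to
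$$S^T=-S,\qquad \|S\|\le\kappa,\qquad |b|\le\kappa\sqrt N.\tag{3}$$
Here $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.

All parameters are fixed as $N\to\infty$, and estimates are for large $N$. The positive constants $c,C$ never depend on $N$, $S$ or $b$.

### B. Learning rules

A *rule* for one player is a system
$$\dot\xi=\mathcal V(\xi,\pi_i),\qquad m_i=\mathcal M(\xi),$$
with $\mathcal V,\mathcal M$ of class $C^2$ and a state $\xi$ of any finite dimension. At a rest point put $a=\partial_\xi\mathcal V$. The linear response to a payoff signal $e^{zt}$ is
$$W(z)=\nabla\mathcal M^T(z-a)^{-1}\partial_\pi\mathcal V .$$
The rule is *$K$-regular* if at every rest point:

- **(R1)** $m_i=\phi(\pi_i)$;
- **(R2)** $a$, $\partial_\pi\mathcal V$, $\nabla\mathcal M$ and $(z-a)^{-1}$, for all real $z\ge0$, have norm at most $K$;
- **(R3)** $W(z)\ge0$ for all real $z\ge0$.

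The implicit function theorem gives $W(0)=\phi'(\pi_i)$.

After rescaling time, the Sato–Crutchfield learning of [5] reads $\dot y=\pi_i-y$, $m_i=\phi(y)$. It is regular. So are logit dynamics, and the variants with momentum or anticipation of payoffs.

A *profile* assigns a rule to each player. We call an equilibrium **$(K,c)$-unlearnable** if, for every profile of $K$-regular rules, the Jacobian at every rest point where that equilibrium is played has at least $cN$ eigenvalues with positive real part. The profile may depend on the game and on the equilibrium.

If all equilibria are unlearnable, then under every such profile the state fails to converge from almost every initial condition. Indeed, a convergent orbit eventually lies in one of countably many local centre-stable manifolds [18]. These are null sets, as are their preimages under the flow.

For the positive results we use *passive* rules. These are regular rules with one rest state for each $\pi_i$ such that, uniformly on $\mathbb H=\{\operatorname{Re}z\ge0\}$, the matrix $(z-a)^{-1}$ is bounded, $W$ is Lipschitz in $\pi_i$, and $\operatorname{Re}(1/W)\ge2\lambda$.

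### C. The Sherrington–Kirkpatrick game

In the SK game the couplings have variance $1/N$ (in place of $1/(N-1)$ in [5]), and $A_{ij}$, $A_{ji}$ have correlation $\Gamma$. For $-1<\Gamma\le0$ this is (2) with
$$\gamma=-\Gamma,\quad \tau^2=1-\gamma,\quad S=\sqrt{\gamma/2}\,(G'-G'^T),\quad b=0,$$
where $G'$ is an independent copy of $G$.

For $\chi\ge0$ define $f$ by $f(\eta)=\phi(\eta-\gamma\chi f(\eta))$. The self-consistency relations of [5] are
$$q=\langle f^2\rangle,\qquad \chi=\langle f'\rangle,\qquad \eta\sim\mathcal N(0,V),\tag{4}$$
with $V=q+\Delta^2$. The stability condition of [5] is $R<1$, where $R=\langle f'^2\rangle$.

## III. Fixed-point analysis

### A. Response of the zero-sum game

For a diagonal matrix $W$ put $U=W(1-SW)^{-1}$, so that $(1-SW)^{-1}=1+SU$. Antisymmetry of $S$ gives
$$\|U\|\le\|W\|\ \text{ if }W\ge0,\qquad \|U\|\le1/\delta\ \text{ if }\operatorname{Re}W^{-1}\ge\delta>0.\tag{5}$$
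For the first bound write $U=W^{1/2}(1-W^{1/2}SW^{1/2})^{-1}W^{1/2}$, and for the second $U=(W^{-1}-S)^{-1}$.

The map $\pi\mapsto\pi-S\phi(\pi)-b$ is proper and has invertible derivative, so it is a diffeomorphism. Let $\pi(x)$ be its inverse and $m(x)=\phi(\pi(x))$. This is the equilibrium of the zero-sum game in an extra field $x$. Its susceptibility is
$$U_0=\nabla m=(D^{-1}-S)^{-1},\qquad D=\operatorname{diag}\frac{1-m_i^2}{2\lambda}.$$
Equilibria of the full game correspond to solutions of
$$x=\tau Gm(x)+\Delta g.\tag{6}$$

Define
$$\nu(x)=\Delta^2+\frac{\tau^2}{N}|m(x)|^2,\qquad \rho(x)=\frac{\tau^2}N\|U_0\|_F^2 .$$
Both functions are $C/\sqrt N$-Lipschitz, by (5) and the identity $U-U'=(1+US)(W-W')(1+SU')$.

Let $\mathbb P_v$ be the law of $x\sim\mathcal N(0,vI)$. For $v\in\mathcal I=[\Delta^2,\Delta^2+\tau^2]$ set
$$\Psi(v)=v-\mathbb E_v\nu(x),\qquad \mathcal R(v)=\mathbb E_v\rho(x).$$
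These functions are $C$-Lipschitz, and
$$\Psi'(v)=1-\frac{\tau^2}{Nv}\mathbb E_v[m^TU_0x].\tag{7}$$

### B. Which equilibria can be stable

**Proposition 1.** *For all $K,\varepsilon>0$ there is $c>0$ such that, with probability at least $1-e^{-cN}$, every solution of (6) that is not $(K,c)$-unlearnable satisfies*
$$\rho(x)\le1+\varepsilon,\qquad|\Psi(\nu(x))|\le\varepsilon,\qquad|\rho(x)-\mathcal R(\nu(x))|\le\varepsilon.\tag{8}$$

The proof is in Appendix A.

### C. Linear-stability analysis

Suppose all players use one passive rule. Let $U(z)$ be formed from their responses $W(z)$ at $\pi(x)$, and put
$$\rho(x,z)=\frac{\tau^2}N\|U(z)\|_F^2,\qquad \Theta(x,z)=\frac{\tau^2}{N\nu(x)}m^TU(z)x .$$
The first quantity controls the bulk of the spectrum, and the second controls collective modes.

**Proposition 2.** *Suppose that, for some fixed $\varepsilon\in(0,1)$ and some $v_*=v_*(N)\in\mathcal I$:*

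*(i) $\Psi(v_*)=0$, and $\Psi(v)/(v-v_*)\ge\varepsilon$ for all other $v\in\mathcal I$;*

*(ii) with $\mathbb P_{v_*}$-probability tending to one, $\rho(x,z)\le1-\varepsilon$ and $|1-\Theta(x,z)|\ge\varepsilon$ on $\mathbb H$.*

*Then for each $K$ there is $c>0$ such that, with probability tending to one, one equilibrium is linearly stable under this rule and all others are $(K,c)$-unlearnable.*

The proof is in Appendix B.

## IV. Stability diagram

### A. Arbitrary zero-sum games

Appendix C proves the following bounds, which hold for every game satisfying (3).

**Proposition 3.** *There are $c,\lambda_0>0$, depending only on $\kappa$ and $\Delta$, such that for $\Delta^2\le v\le\Delta^2+1$ and $\lambda\le\lambda_0$,*
$$\frac{c}{\lambda\log^{3/2}(1/\lambda)}\le\frac1N\mathbb E_v\|U_0\|_F^2\le\frac1{2\lambda\Delta}.$$
*The upper bound holds for all $\lambda>0$.*

The stabilising rule is Sato–Crutchfield learning with habits $\bar m_l$ on several time scales. With $n=\lceil\log_2(1/\lambda)\rceil$ and $m_i=\phi(y)$, it reads
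$$\dot y=\pi_i-y-\sum_{l=0}^n2^{-l}(m_i-\bar m_l),\qquad \dot{\bar m}_l=4^{-l}(m_i-\bar m_l).\tag{9}$$

**Theorem 1.** *There are $c_0,C_0>0$, depending only on $\kappa$ and $\Delta$, with the following property. For $0<\tau\le1$, $0<\lambda\le1/2$ and any $K$, there is $c>0$ such that for every sequence of games satisfying (2) and (3):*

*(a) If $\tau^2/\lambda\ge C_0\log^{3/2}(1/\lambda)$, then with probability at least $1-e^{-cN}$ all equilibria are $(K,c)$-unlearnable.*

*(b) If $\tau^2/\lambda\le c_0$, then with probability tending to one, one equilibrium is linearly stable under (9) and all others are $(K,c)$-unlearnable.*

Thus arbitrarily weak noise $\tau,\Delta>0$ destroys convergence once $\lambda$ is small enough. In the other direction, the usual monotonicity argument needs $\lambda$ of order $\tau$, whereas (b) needs only order $\tau^2$.

*Proof.* (a) For large $C_0$ the hypothesis forces $\lambda\le\lambda_0$, and Proposition 3 gives $\mathcal R\ge2$ on $\mathcal I$. Then (8) with $\varepsilon=1/4$ is impossible.

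(b) For the rule (9),
$$\frac1{W}=\frac{1+z}{D_i}+\zeta(z),\qquad \zeta(z)=\sum_{l=0}^n\frac{2^{-l}z}{z+4^{-l}} .$$
Each term of $\zeta$ has non-negative real part on $\mathbb H$. An eigenvalue of $a$ in $\mathbb H$ would solve $1+z+D_i\zeta(z)=0$, which is impossible for $D_i\in[0,1/2\lambda]$. By compactness the rule is passive.

On $\mathbb H$ we have $|\zeta|\le\sum_l\min(2^{-l},2^l|z|)\le4|z|^{1/2}$. Since $\operatorname{Re}[z/(z+r)]\ge1/2$ for $|z|\ge r>0$, we also have $2\lambda+\operatorname{Re}\zeta\ge\frac14\min(1,|z|^{1/2})$. By (5), $\|U(z)\|\le4/\min(1,|z|^{1/2})$. For $|z|\le1$ we insert these bounds into
$$U(z)=U_0-zU(z)(1+SU_0)-\zeta U(z)U_0 .$$
It follows that, on all of $\mathbb H$,
$$\|U(z)\|_F\le(17+4\kappa)\|U_0\|_F+4\sqrt N .$$
Moreover $|\Theta|\le\tau^2|x|/(2\lambda\Delta^2\sqrt N)$. For small $c_0$, Proposition 3 and Gaussian concentration give condition (ii) of Proposition 2 with $\varepsilon=1/2$. The function $\Psi$ changes sign on $\mathcal I$, and (7) gives $\Psi'\ge1-\tau^2/(2\lambda\Delta)\ge1/2$. This is condition (i). ∎

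### B. The exact threshold in the SK game

Here we use a rule in which players correct their payoff for the reaction to their own past play:
$$\dot\eta=\pi_i-\eta+\gamma\chi\bar m,\qquad \dot{\bar m}=m_i-\bar m,\qquad m_i=f(\eta).\tag{10}$$
It is a continuous-time form of Bolthausen's iteration [19].

**Theorem 2.** *Let $-1<\Gamma\le0$ and $\lambda,\Delta>0$. Equations (4) with $V=q+\Delta^2$ have a unique solution with $\chi\ge0$. For each $K$ there is $c>0$ such that, with probability tending to one in the SK game:*

*(a) if $R>1$, all equilibria are $(K,c)$-unlearnable;*

*(b) if $R<1$, one equilibrium is linearly stable under (10) and all others are $(K,c)$-unlearnable.*

The proof is in Appendix D. In particular, part (a) proves the non-convergence predicted in [5] for these parameters, at fixed large $N$ and for infinite time.

### C. Sharpness of Theorem 1

For $S=0$ and $b=0$ we have $\mathcal R(v)=\tau^2\mathbb E_v\phi'(x_1)^2\ge c\tau^2/\lambda$. By Proposition 1, the condition in Theorem 1(b) can be improved only by a constant.

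A logarithm is needed in Theorem 1(a). In the SK game $1/f'=1/D+\gamma\chi$, with $D=(1-f^2)/2\lambda$. Hence
$$\chi(1-\gamma R)=\langle f'^2/D\rangle .\tag{11}$$
Here $\chi^2\le q/V<1$, by Stein's lemma and Cauchy–Schwarz. For $\lambda\le1/2$ the range $|f|\le1-\lambda$ has $|\eta|\le2$. Changing variables from $\eta$ to $f$ gives
$$1-\gamma R\ge c\int_0^{1-\lambda}\frac{2\lambda\,df}{2\lambda+1-f^2}\ge c'\lambda\log(1/\lambda),$$
with $c'$ depending only on $\Delta$. So $R<1$ whenever $\tau^2<c'\lambda\log(1/\lambda)$. By Theorem 2(b), the exponent $3/2$ cannot be lowered below $1$.

## V. Conclusions and discussion

Chan and Galla singled out the degree of competition and the rate of memory loss as the controlling parameters of learning. Theorem 1 makes this precise beyond a single ensemble. In the games (2), the ratio $\tau^2/\lambda$ decides stability up to a logarithm, whatever the zero-sum structure. In the SK game this ratio is $(1+\Gamma)/\lambda$. Above the threshold, even a designer who knows all payoffs must violate (R3) or let $K$ diverge with $N$.

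Several questions remain open. Our positive results are local and concern the rules (9) and (10), not Sato–Crutchfield learning. Our negative results prove non-convergence, not chaos. We have not treated $\Delta=0$, $\Gamma>0$ or more than two actions, and we do not know whether (R3) is needed.

## Appendix A: Proof of Proposition 1

### 1. Stability bounds a determinant

**Lemma 1.** *For all $K,\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-cN}$, every equilibrium with $|\det(1-\tau GU_0)|>e^{\delta N}$ is $(K,c)$-unlearnable.*

*Proof.* Take a rest point of any $K$-regular profile, and let $W(z)$ be the diagonal matrix of responses. By (R2), (R3) and (5), $W$ and $U$ are analytic and bounded on a connected neighbourhood $\Omega$ of $[0,\infty]$ in the Riemann sphere. Both $\Omega$ and the bound depend only on $K$ and $\kappa$. The characteristic polynomial of the Jacobian is
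$$\prod_i\det(z-a_i)\cdot\det(1-SW)\cdot F(z),\qquad F(z)=\det(1-\tau GU(z)).\tag{A1}$$
Zeros of $F$ with positive real part are therefore unstable eigenvalues. The value $F(0)=\det(1-\tau GU_0)$ does not depend on the profile.

Consider a trace $\operatorname{tr}(H_1E_1\cdots H_kE_k)$, where each $H_i$ is $G$ or $S$, at least one is $G$, and the $E_i$ are real diagonal matrices of norm at most one. Write it as $\operatorname{tr}(GY)$. For fixed $E_i$, Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(GY)=\frac1N\sum_{Y=PGQ}\ \sum_{i\ne j}\mathbb E\,P_{ji}Q_{ji}=O(1),\tag{A2}$$
where the outer sum runs over the occurrences of $G$ in $Y$.

On $\{\|G\|\le3\}$ the trace is $C\sqrt N$-Lipschitz in the Frobenius norm. By Gaussian concentration for a Lipschitz extension, the probability that $\|G\|\le3$ and the trace exceeds $N/n$ in modulus is at most $e^{-cN^2}$, for fixed $k$ and $n$. The trace is multilinear in the $E_i$, so its largest modulus is attained at one of $2^{kN}$ choices of signs. Hence, with probability at least $1-e^{-cN}$, we have $\|G\|\le3$ and all such traces with $k\le n$ are at most $N/n$ in modulus. Call this event $\mathcal E_n$.

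We claim that for some $n$ and all $N\ge n$, on $\mathcal E_n$, the bound $|F(0)|>e^{\delta N}$ forces at least $N/n$ unstable zeros. Otherwise take counterexamples with $n\to\infty$. The functions $L_n=N^{-1}\log|F|$ are subharmonic and uniformly bounded above on $\Omega$.

Near infinity $N^{-1}\log F$ is uniformly bounded. Each of its Taylor coefficients in $1/z$ is a bounded linear combination of the traces above, divided by $N$. Thus $L_n\to0$ near infinity.

By compactness of subharmonic functions [20, Theorem 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $L$, with $L(0)\ge\limsup L_n(0)\ge\delta$. Let $\Omega^+$ be the component of $\Omega\cap\{\operatorname{Re}z>0\}$ containing the positive axis. There are $o(N)$ zeros in $\Omega^+$, so $L$ is harmonic there. It vanishes near infinity, hence on all of $\Omega^+$.

Half of each small disc around $0$ lies in $\Omega^+$. The sub-mean inequality and upper semicontinuity now give $L(0)\le L(0)/2$, a contradiction. ∎

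### 2. Counting equilibria

Outside probability $e^{-cN}$, all solutions of (6) have $|x|\le C\sqrt N$. We restrict to this ball.

Let $B$ be a measurable set of pairs $(x,G)$. Apply the area formula to $x\mapsto x-\tau Gm(x)$ and average over $g$ and $G$. This gives
$$\mathbb E\,\#\{\text{solutions in }B\}=\int n(x)\,\mathbb E^x\big[|\det(1-\tau GU_0)|\,1_B\big]\,dx.\tag{A3}$$
Here $m=m(x)$ is held fixed, $n(x)$ is the density of $\tau Gm+\Delta g$ at $x$, and $\mathbb P^x$ conditions this vector to equal $x$.

The coordinates of that vector are independent, with variances $v_i=\nu(x)-\tau^2m_i^2/N$. So $n(x)\le C\varphi_{\nu(x)}(x)$, where $\varphi_v$ is the density of $\mathbb P_v$. If $|v'-v|\le C/\sqrt N$, then
$$\varphi_{v'}/\varphi_v\le\exp\big(C\big||x|^2-Nv\big|/\sqrt N\big),\tag{A4}$$
which is bounded in $L^2(\mathbb P_v)$. Summing over a grid of mesh $N^{-1/2}$ in $\mathcal I$, we obtain for $\psi\ge0$
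$$\int n\psi\,dx\le C\sum_v\Big(\mathbb E_v\big[\psi^2;\ |\nu(x)-v|\le N^{-1/2}\big]\Big)^{1/2}.\tag{A5}$$

Under $\mathbb P^x$ the rows of $G$ are independent Gaussian vectors. The covariance of row $i$ lies between $c/N$ and $1/N$ on $e_i^\perp$. We can realise this law as
$$G_{ij}=G^0_{ij}+\frac{\tau(x_i-x_i^0)m_j}{Nv_i}\quad(i\ne j),\qquad x^0=\tau G^0m+\Delta g^0,\tag{A6}$$
with $(G^0,g^0)$ unconditioned. The correction is a rank-one matrix minus its diagonal, and has nuclear norm at most $C|x-x^0|/\sqrt N$.

### 3. Two determinant estimates

**Lemma 2.** *Let $U$ be deterministic with $\|U\|\le C$. Put $\varrho=\tau^2\|U\|_F^2/N$ and $M=1-\tau GU$.*

*(a) If $\varrho\le1-\varepsilon$, then $\mathbb E^x|\det M|^2\le C$. Here $U$ may be complex.*

*(b) If $\varrho\ge1+\varepsilon$ and $U$ is real and invertible, then $\mathbb P^x(|\det M|\le e^{cN})\le e^{-cN}$.*

*Proof.* Let $\hat G$ have independent $\mathcal N(0,1/N)$ entries, including the diagonal. Its distinct minors are orthogonal, and a minor of size $k$ has second moment $k!/N^k$. The Cauchy–Binet formula therefore gives, for deterministic $T$,
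$$\mathbb E|\det(T-\tau\hat GU)|^2=\int_0^\infty Ne^{-Nw}\det(T^*T+w\tau^2U^*U)\,dw.\tag{A7}$$

(a) The function $|\det M|^2$ is convex in each row of $G$. Its mean can only increase if we add independent noise to bring every row covariance up to $I/N$. Apply (A7) with $T=1-\tau(\mathbb E^xG)U$. The determinant in the integrand is at most $\exp[\operatorname{tr}(T^*T-1)+Nw\varrho]$, and $\operatorname{tr}(T^*T-1)\le C$ by (A6).

(b) Restrict (A7), with $T=1$, to $w\ge w_0$ for a small $w_0$. Using $\log(1+y)\ge y-y^2/2$ shows that it is at least $e^{8c_1N}$ for some $c_1>0$.

For $t>0$ put $\ell(M)=\frac12\log\det(t^2+M^TM)$. Its gradient has operator norm at most $1/2t$. Hence $\hat\ell=\ell(1-\tau\hat GU)$ is $C/t$-Lipschitz in the standard Gaussian variables $\sqrt N\hat G$, and
$$e^{8c_1N}\le\mathbb Ee^{2\hat\ell}\le e^{2\mathbb E\hat\ell+C/t^2}.$$
By (A6) we can couple $G$ and $\hat G$ so that their difference has nuclear norm at most $C\sqrt N$ outside probability $e^{-cN}$. Concentration then gives $\ell(M)\ge2c_1N$ outside probability $e^{-cN}$, for every fixed $t$.

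It remains to show that, for small $t$ and with the same probability,
$$\ell(M)-\log|\det M|=\tfrac12\log\det(1+t^2M^{-T}M^{-1})\le c_1N.\tag{A8}$$
Put $X=U^{-1}-\tau G$, so that $M^{-1}=1+\tau GX^{-1}$. When $\|G\|\le C$, the determinant in (A8) is at most $(1+2t^2)^NZ$, where $Z=\det(1+Ct^2(XX^T)^{-1})$.

We first show that $\|X^{-1}\|\le e^{\delta N}$ outside probability $e^{-cN}$, for any $\delta>0$. For $i\ne j$, condition on all entries except $G_{ij}$. Then $(X^{-1})_{ji}$ is zero or has the form $1/(\text{const}-\tau G_{ij})$. Its modulus exceeds $y$ with probability at most $C\sqrt N/y$. The diagonal entries are controlled by the off-diagonal ones through $(1-\tau UG)X^{-1}=U$, because all $|(UG)_{ii}|\le1/2$ outside probability $e^{-cN}$.

Now expand $Z$ in principal minors. For a set $I$ of $k$ rows, expose the other rows first, and then those of $I$ one at a time. The minor of $(XX^T)^{-1}$ on $I$ is $\prod_{j\le k}d_j^{-2}$, where $d_j$ is the distance of a row from the span of the $N-j$ rows exposed before it.

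We have $d_1\ge1/\|X^{-1}\|$. For $j\ge2$, the orthogonal complement of that span contains $j-1$ dimensions in which the row has covariance at least $c/N$. So the conditional mean of $d_j^{-1/2}$ is at most $C(N/j)^{1/4}$. Therefore
$$\mathbb E^x\big[Z^{1/4};\|X^{-1}\|\le e^{\delta N}\big]\le e^{\delta N}\sum_k(C\sqrt t)^k\Big(\frac{N^k}{k!}\Big)^{5/4}\le e^{(\delta+Ct^{2/5})N}.$$
Markov's inequality gives (A8) for small $\delta$ and $t$. ∎

### 4. Conclusion of the proof

Let $B$ be the event that $|\det(1-\tau GU_0)|\le e^{\delta N}$ and (8) fails. If $\rho(x)>1+\varepsilon$ and $\delta$ is small, Lemma 2(b) gives $\mathbb P^x(B)\le e^{-c_2N}$.

Suppose instead that one of the other two inequalities in (8) fails, and that $|\nu(x)-v|\le N^{-1/2}$. Then $\nu$ or $\rho$ differs from its $\mathbb P_v$-mean by at least $\varepsilon/2$. This has $\mathbb P_v$-probability at most $e^{-c_2N}$.

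The constant $c_2$ does not depend on $\delta$. By (A3) and (A5), the expected number of solutions in $B$ is at most $C\sqrt Ne^{(\delta-c_2/2)N}$. Choose $\delta<c_2/2$ and apply Lemma 1. ∎

## Appendix B: Proof of Proposition 2

### 1. Absence of unstable eigenvalues

Let $x=x_N$ be a deterministic sequence in the ball that satisfies the inequalities in (ii). We show that, with $\mathbb P^x$-probability tending to one, $F$ has no zero in $\mathbb H$. By (A1) and passivity, this implies linear stability. The method is that of [21].

Choose a fixed neighbourhood $\Omega$ of $\mathbb H\cup\{\infty\}$ and $r>1$ such that, on $\Omega$, $U$ is analytic and bounded and $r^2\rho(x,z)\le1-\varepsilon/2$. By Lemma 2(a), the analytic functions $F(z,t)=\det(1-t\tau GU(z))$ are tight on $\Omega\times\{|t|<r\}$.

Work on the event $\|G^0\|\le3$, $|x^0|\le C\sqrt N$. By (A6),
$$G=G^1+\frac{\tau(x-x^0)m^T}{N\nu(x)},\qquad \|G^1-G^0\|_F\le C/\sqrt N .$$
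Put $X_k=\operatorname{tr}(\tau G^1U)^k$. For small $|t|$,
$$F(z,t)=e^{-\sum_kt^kX_k/k}\Big[1-\frac{t\tau^2}{N\nu(x)}m^TU(1-t\tau G^1U)^{-1}(x-x^0)\Big].$$

Expand the inverse. Consider a bilinear form, between deterministic unit vectors, of a product that contains $G^0$ but not its transpose. It has mean $O(1/N)$ by integration by parts, and variance $O(1/N)$ by the Poincaré inequality. Terms containing $g^0$ vanish in the limit by independence. Hence the bracket is $1-t\Theta+o(1)$ in probability.

Put $Y_j=\tau U(\tau G^0U)^j$ and $\rho=\rho(x,z)$. Wick's theorem gives $\mathbb E\|Y_j\|_F^2=N(\rho^{j+1}+o(1))$, since only the nested pairing is planar. By (A2) and the Poincaré inequality, the modulus of the mean and the standard deviation of $\operatorname{tr}(\tau G^0U)^k$ are each at most $k\rho^{k/2}+o(1)$. Replacing $G^0$ by $G^1$ changes this trace by at most $Ck\|Y_{k-1}\|_F/\sqrt N+o(1)$. So on our event $\mathbb E|X_k|\le Ck\rho^{k/2}+o(1)$.

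Pass to a subsequence along which $F$, $\Theta$ and all $X_k$ converge jointly in law as analytic functions. In the limit, $\sum_kt^kX_k/k$ converges locally uniformly on $\Omega\times\{|t|<r\}$, almost surely. The identity $F=(1-t\Theta)e^{-\sum_kt^kX_k/k}$ therefore extends to $t=1$. The limit has no zero on the compact set $\mathbb H\cup\{\infty\}$, which proves the claim.

### 2. Existence and uniqueness

Let $\vartheta\in[0,\pi/2]$ be a smooth function of $\rho(x)$, equal to $0$ for $\rho\le1-\varepsilon/2$ and to $\pi/2$ for $\rho\ge1-\varepsilon/3$. Write $v_*=\Delta^2+\tau^2q_*$. Append an independent $\mathcal N(0,I/N)$ column to $G$, obtaining $\tilde G$, and consider
$$x=\tau\tilde G\tilde m(x)+\Delta g,\qquad \tilde m=\big(m\cos\vartheta,\ \sqrt{Nq_*}\sin\vartheta\big).\tag{B1}$$

The derivative of $\tilde m$ is $U_0\cos\vartheta$, padded by a zero row, plus a bounded matrix of rank one. So $\tau^2\|\nabla\tilde m\|_F^2/N\le1-\varepsilon/4$ everywhere. Equations (A3)–(A7) and Lemma 2(a) apply unchanged to (B1), with $\nu$ replaced by $\tilde\nu=\nu\cos^2\vartheta+v_*\sin^2\vartheta$.

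Use the grid $v=v_*+k/\sqrt N$ in (A5). We have
$$v-\tilde\nu=(v-\nu)\cos^2\vartheta+(v-v_*)\sin^2\vartheta .$$
Condition (i) and concentration of $\nu$ give $\mathbb P_v(|v-\tilde\nu|\le N^{-1/2})\le Ce^{-ck^2}$. For each fixed $k$, $\mathbb P_v$ is contiguous to $\mathbb P_{v_*}$ by (A4). By Cauchy–Schwarz and Lemma 2(a), the expected number of solutions in $B$ therefore tends to zero whenever $\mathbb E_{v_*}\mathbb P^x(B)\to0$.

By (ii) and the previous subsection, with probability tending to one every solution of (B1) has $\rho(x)<1-\varepsilon/2$ and is a linearly stable equilibrium. The Jacobian determinant of (B1) at such a solution is $F(0)$. It is positive, because $F$ is real and zero-free on $[0,\infty]$ and $F(\infty)=1$. The right-hand side of (B1) is bounded, so the Brouwer degree is one. Hence there is exactly one solution.

This is the only equilibrium with $\rho(x)<1-\varepsilon/2$. Finally, (ii) gives $\mathcal R(v_*)\le1-\varepsilon+o(1)$. By (i) and Proposition 1 with a small enough tolerance, every equilibrium that is not $(K,c)$-unlearnable has $\rho(x)<1-\varepsilon/2$. ∎

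## Appendix C: Proof of Proposition 3

Here $U=U_0$, $\mathbb E=\mathbb E_v$, and constants depend only on $\kappa$ and $\Delta$. Let $U_j$ be row $j$ of $U$. Antisymmetry gives $U+U^T=2U^TD^{-1}U$, so
$$\operatorname{tr}U=\sum_j|U_j|^2/D_j .\tag{C1}$$
Since $D_j\le1/2\lambda$ and $\mathbb E\operatorname{tr}U=\mathbb E[m\cdot x]/v\le N/\Delta$, the upper bound follows.

### 1. The trace is of order $N$

Let $\lambda\le1$ and $y_j=(T-4S)e_j$, for a constant $T>0$. When $x$ increases by $y_j$, the changes satisfy $\delta\pi=S\,\delta m+y_j$. Thus
$$0\le\delta m\cdot\delta\pi=\delta m\cdot y_j=T\delta m_j+4(\delta\pi_j-T).$$
Since $\delta m_j\le2$, we get $\delta\pi_j\ge T/2$.

Suppose $|\pi_j(x)|\le T/2-1$. Then $\pi_j(x-y_j)\le-1$ and $\pi_j(x+y_j)\ge1$. With the changes now taken between these two points,
$$\int_{-1}^1y_j^TU(x+ty_j)y_j\,dt=\tfrac12\,\delta m\cdot\delta\pi\ge2\phi(1)>\tfrac12 .\tag{C2}$$

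We have $\mathbb E|\pi|^2\le CN$. So we can choose $T$, and then $L$, such that the event $|\pi_j|\le T/2-1$, $|y_j\cdot x|\le L$ has probability at least $1/2$ on average over $j$. On this event $\varphi_v(x)\le C\varphi_v(x+ty_j)$ for $|t|\le1$. The integrand in (C2) is non-negative, so
$$cN\le\sum_j\mathbb E\,y_j^TUy_j\le(T+4\kappa)^2\,\mathbb E\operatorname{tr}U.\tag{C3}$$

### 2. The conditional law of one player

The vector $\pi$ has density $\varphi_v(x)\det(1-SD)$, where $x=\pi-Sm-b$. Fix $j$ and condition on all $\pi_i$ with $i\ne j$.

Let $s$ be column $j$ of $S$, and let $U'$ be the matrix $(D^{-1}-S)^{-1}$ formed without player $j$. Put $\sigma=s^TU's\in[0,\kappa^2/2\lambda]$. The Schur complement formula gives
$$\det(1-SD)\propto1+\sigma D_j,\qquad |U_j|^2\propto\Big(\frac{D_j}{1+\sigma D_j}\Big)^2,$$
with factors that do not depend on $\pi_j$.

The quantities $\alpha=\pi_j-x_j$ and $\beta=s\cdot x+|s|^2m_j$ do not depend on $\pi_j$ either. As a function of $\pi_j$, the density $\varphi_v(x)$ is proportional to
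$$w=\exp\Big[-\frac{\pi_j^2-2\alpha\pi_j+|s|^2m_j^2+2\beta(1-m_j)}{2v}\Big].$$
Put $d=1-m_j^2$ and $k=\sigma/2\lambda\le C/\lambda^2$. Since $dm_j=D_j\,d\pi_j$, the conditional means of $|U_j|^2/D_j$ and $|U_j|^2$ are the same multiple of
$$I_1=\int_{-1}^1\frac{w\,dm_j}{1+kd},\qquad I_2=\frac1{2\lambda}\int_{-1}^1\frac{d\cdot w\,dm_j}{1+kd}.$$

Let $B=C_1\log^{1/2}(1/\lambda)$, with $\lambda$ small. We claim that
$$I_1\le C\lambda B\log(1/\lambda)\,I_2\qquad\text{if }|\alpha|\le\lambda^{-1/2},\ |\beta|\le B.\tag{C4}$$
By symmetry take $\beta\ge0$. The range $d\ge1/B$ contributes at most $2\lambda BI_2$ to $I_1$.

On the interval $1/B\le1-m_j\le2/B$ we have $w\ge c$. Hence
$$I_2\ge\frac{c}{\lambda B^2(1+k/B)}.$$
Since $e^{|\pi_j|/\lambda}\le4/d$, we have $w\le Cd^{-\theta}$ everywhere, with $\theta=\sqrt\lambda/v$. For $t\le1/B$,
$$\frac{1+k/B}{1+kt}\le\min\Big(1+k,\frac1{Bt}\Big).$$
Use the first bound for $t<\lambda^6$ and the second otherwise. The range $d<1/B$ then contributes at most
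$$C\int_0^{1/B}\frac{t^{-\theta}dt}{1+kt}\le\frac{C\log(1/\lambda)}{B(1+k/B)}.$$
This proves (C4).

The remaining values of $\alpha$ and $\beta$ are negligible. From $U=D(1+SU)$ we have $|U_j|^2/D_j\le CD_j/\lambda^2\le C/\lambda^3$. For large $C_1$ and small $\lambda$, the events $|\beta|>B$ and $|x_j|>\lambda^{-1/2}/2$ each have probability at most $\lambda^4$. Outside these events, $|\alpha|>\lambda^{-1/2}$ implies $|\pi_j|\ge1$, so $D_j\le(2/\lambda)e^{-1/\lambda}$.

Combining (C1), (C3) and (C4),
$$cN\le C\lambda\log^{3/2}(1/\lambda)\,\mathbb E\|U\|_F^2+C\lambda N .$$
The lower bound follows for small $\lambda$. ∎

## Appendix D: Proof of Theorem 2

### 1. The random zero-sum game

Fix $v>0$. By Brouwer's theorem, (4) has a solution with $V=v+\gamma q$. Identity (11) shows that $\gamma R<1$. With $u=f'(\eta)$, put
$$p=\frac{\langle uf\eta\rangle}{V},\quad r=\frac{\langle u(\eta^2-V)\rangle}{V^2},\quad s=\langle uf^2\rangle,\quad \mu=p^2-rs .$$
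The function $u$ decreases with $|\eta|$, while $f\eta$, $\eta^2$ and $f^2$ increase. Chebyshev's association inequality and $\langle f\eta\rangle=V\chi$ give $p\le\chi^2$, $r\le0$ and $s\le\chi q$. Cauchy–Schwarz gives $\chi^2\le q/V$ and $\mu\le s\chi/V$. Thus
$$0\le p\le q/V,\qquad 0\le\mu\le(q/V)^2,\qquad \gamma^2\mu<1.\tag{D1}$$

With $k=1/(1+z)$, the rule (10) has $1/W=1/(ku)-\gamma\chi k$. On $\mathbb H$ the real part is at least $1/u-\gamma\chi\ge2\lambda$. The eigenvalues of $a$ are $-1\pm\sqrt{\gamma\chi u}\le-c$. So the rule is passive.

**Lemma 3.** *For $S$ as in Sec. II C and an independent $x\sim\mathbb P_v$, the following limits hold in probability, uniformly on $\mathbb H$:*
$$\frac{|m|^2}N\to q,\qquad\frac{\|U(z)\|_F^2}N\to\frac{|k|^2R}{1-\gamma|k|^2R},$$
$$1-\frac{\tau^2}{Nv}m^TU(z)x\to\frac{1-\tau^2pk-\gamma\mu k^2}{1-\gamma^2\mu k^2}.\tag{D2}$$
*They persist if $x$ is multiplied by any random factor tending to one.*

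*Proof.* Let $g'$ be an independent standard Gaussian vector. Call a vector a *program* if it is built from $x$ and $g'$ by finitely many multiplications by $S$ and polynomially bounded coordinatewise maps. The master theorem of [22, Theorem 2.10] assigns a scalar random variable to each program. It states that empirical averages of polynomially bounded functions of programs converge almost surely to the corresponding expectations.

Let $L^2$ be the space generated by these variables. By Stein's lemma, the rules of [22] represent multiplication by $S$ as
$$\mathsf S=\sqrt\gamma\,(J-J^*).$$
Here $J$ is a linear isometry of $L^2$ whose range consists of centred, jointly Gaussian variables independent of $x$ and $g'$.

It suffices to solve
$$\pi=x+\mathsf S\phi(\pi),\qquad w=y+\mathsf S(Ww)\tag{D3}$$
in $L^2$, for $y=x$ and $y=g'$. Indeed, approximate $w$ by a bounded program, and then approximate $\pi$ by a program much more closely. The corresponding vectors solve the finite-$N$ equations with small mean-square residuals. By (5) they are close to the true solutions, so $Ww$ represents $U(z)y$. This argument tolerates a small change in $x$. Uniformity in $z$ follows from equicontinuity.

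Consider the map $m\mapsto f(x+\sqrt\gamma Jm)$. It preserves the sphere $\langle m^2\rangle=q$. By the Hermite expansion and $1-c^j\le j(1-c)$ for $|c|\le1$, it contracts squared distances there by the factor $\gamma R<1$, as in [19]. Let $m$ be its fixed point and $\eta=x+\sqrt\gamma Jm$. Stein's lemma gives $J^*m=\sqrt\gamma\chi m$. Hence $\pi=\eta-\gamma\chi m$ solves the first equation in (D3).

For the second, let $\alpha,\beta$ solve
$$\alpha=\langle xy\rangle+\gamma k(\alpha p-\gamma\beta s),\qquad \beta=k(\alpha r-\gamma\beta p).$$
The determinant of this system is $1-\gamma^2\mu k^2\ne0$. Let $\mathcal G$ be the complex span of $x$, $g'$ and the range of $J$. Let $\mathcal G_0$ be the part orthogonal to $\eta$. For $\omega\in\mathcal G_0$ put
$$\psi=ku\,(\alpha\eta/V-\gamma\beta m+\omega).$$
The map sending $\omega$ to the projection of $y+\sqrt\gamma J\psi$ on $\mathcal G_0$ is a contraction, since $\gamma|k|^2R<1$. Take its fixed point.

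Then $\langle m\psi\rangle=k(\alpha p-\gamma\beta s)$, and the equation for $\alpha$ gives $y+\sqrt\gamma J\psi=\alpha\eta/V+\omega$. The equation for $\beta$ shows that the projection of $\psi$ on $\mathcal G$ is $k\chi(y+\sqrt\gamma J\psi)+\beta\eta$. Therefore
$$J^*\psi=\sqrt\gamma\,(k\chi\psi+\beta m),\qquad y+\mathsf S\psi=\psi/W .$$
So $w=y+\mathsf S\psi$ solves (D3), with $Ww=\psi$.

For $y=g'$ we have $\alpha=\beta=0$ and $\langle|\psi|^2\rangle=|k|^2R(1+\gamma\langle|\psi|^2\rangle)$. Since $|Ug'|^2-\|U\|_F^2=o(N)$ in probability, this gives the second limit. For $y=x$,
$$\langle m\psi\rangle=\frac{v\,(pk+\gamma\mu k^2)}{1-\gamma^2\mu k^2},$$
which gives (D2). ∎

### 2. Conclusion of the proof

At $z=0$ the quantities in Lemma 3 do not depend on the rule. By the last sentence of the lemma and (7), the functions $\Psi$, $\Psi'$ and $\mathcal R$ converge uniformly on $\mathcal I$, in probability over $S$.

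The limit of $\Psi$ is $v-\Delta^2-\tau^2q$, which changes sign on $\mathcal I$. Its zeros correspond to the solutions of (4) with $V=q+\Delta^2$. At such a solution $q/V<1$. By (D1) and $\tau^2+\gamma=1$, the right-hand side of (D2) is then bounded away from zero for $|k|\le1$, and is positive at $k=1$.

Every zero of the limit of $\Psi$ thus has positive slope, so there is exactly one, $v_\infty$. This determines $q$. It also determines $\chi$, because $\langle f'\rangle=\langle f\eta\rangle/V$ is non-increasing in $\chi$.

The limit of $\mathcal R(v_\infty)$ is $(1-\gamma)R/(1-\gamma R)$, which lies on the same side of $1$ as $R$. Also $\|S\|\le3$ with probability tending to one. We now condition on $S$, passing to subsequences along which all these limits hold almost surely.

If $R>1$, then (8) is impossible for small $\varepsilon$, and Proposition 1 gives (a). If $R<1$, the convergence of $\Psi$ and $\Psi'$ gives condition (i) of Proposition 2, with $v_*\to v_\infty$. Lemma 3 gives condition (ii), and (b) follows. ∎
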